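# How JEPA Whitens Its Input: The Embedding Spectrum of Deep Linear Self Distillation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised encoders receive highly anisotropic data and are often regularized to return isotropic embeddings. We ask how much of the input's anisotropy survives without a regularizer. In the diagonal deep linear model of Littwin et al., the embedding variance of each feature is proportional to its input variance, for both JEPA and MAE. We show that generic coupling between features changes this. If the input covariance has condition number $\kappa$, the full-rank balanced fixed point of a depth-$L$ JEPA has embedding condition number between $\kappa^{1/(2L+1)}$ and $\kappa^{1/(L+1)}$, up to factors independent of $\kappa$. Both exponents are sharp. For MAE the exponent is at least $(L-1)/(L+1)$. At large depth we determine the whole JEPA spectrum through a convex envelope over invariant subspaces. It shows that JEPA's suppression of noisy features is switched off until the depth passes an explicit threshold of order $\log\kappa$.

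## 1 Introduction

The usefulness of a representation depends on how its variance is distributed, since a linear probe cannot easily use directions that carry almost none. This has motivated regularizers that flatten the embedding spectrum [2, 3]. Two widely used objectives contain no such term.

**Masked AutoEncoders (MAE).** An encoder and a decoder predict a view $y$ from a view $x$. The target is as anisotropic as the data.

**Joint Embedding Predictive Architectures (JEPA).** The target is the encoder's own output on $y$, with gradients blocked. Its anisotropy is therefore an outcome of training.

Littwin et al. [1] solved both objectives for deep linear encoders and diagonal covariances. At their fixed points, a feature with variance $\sigma^2$ and regression coefficient $\rho$ has embedding variance

$$\sigma^2\rho^{2L}\ \ \text{(JEPA)},\qquad \sigma^2\rho^{2L/(L+1)}\ \ \text{(MAE)}.\tag{1}$$

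The power of $\rho$ explains how JEPA avoids noisy features. Our question concerns the other factor: *does the embedding still inherit $\sigma^2$ when features help to predict one another?* Our contributions are:

1. We compute the embedding spectrum for generic couplings. Depth erases the input's anisotropy under JEPA and preserves it under MAE.
2. We give one large-depth formula covering diagonal, generic and intermediate couplings, and derive a critical depth for noise suppression.
3. We show that the fixed point is attracting with a slow moving-average teacher. For two features and large $\kappa$, we determine when it is attracting without one.
4. We exhibit whitening in the diagonal model trained on a finite sample, and in a high-dimensional model with bounded $\kappa$.

## 2 Preliminaries

We use the model of [1]. The encoder is $\bar W=W^L\cdots W^1$, the predictor is $V=W^{L+1}$, and all matrices are $d\times d$. Gradient flow is run on

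$$\mathcal L_{\rm jepa}=\tfrac12\mathbb E\|V\bar Wx-\mathrm{SG}(\bar W)y\|^2,\qquad \mathcal L_{\rm mae}=\tfrac12\mathbb E\|V\bar Wx-y\|^2,$$

where SG blocks gradients. Rotate the data so that $\Sigma=\mathbb E[xx^\top]=\mathrm{diag}(\sigma_i^2)$ with $\sigma_1\ge\dots\ge\sigma_d>0$. Put

$$S=\Sigma^{1/2},\qquad s_i=\log\sigma_i^2,\qquad \kappa=\sigma_1^2/\sigma_d^2,\qquad \theta=\frac L{L+1}.$$

The *coupling* is $K=S^{-1}\mathbb E[yx^\top]S^{-1}$, and the regression matrix is $R=SKS^{-1}$. Rescaling a feature in both views changes $\Sigma$ but not $K$. The setting of [1] is $K=\mathrm{diag}(\rho_i)$.

We study $H=S\bar W^\top\bar WS$, which has the same eigenvalues as the embedding covariance $\bar W\Sigma\bar W^\top$. We write $h(H)$ for its log-eigenvalues in increasing order, and $v^\uparrow$ for the increasing rearrangement of a vector $v$. The weighted geometric mean of positive definite matrices is

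$$A\#_\theta B=A^{1/2}(A^{-1/2}BA^{-1/2})^\theta A^{1/2}.$$

Constants $c,C>0$, and those in $O(\cdot)$, depend only on $K$.

## 3 The Implicit Whitening of JEPA

We begin with an example. Take $L=5$, $\Sigma=\mathrm{diag}(\kappa,1)$ and

$$K=\begin{pmatrix}0.675&0.225\\0.225&0.675\end{pmatrix}.$$

The eigenvectors of $K$ define a clean feature ($\rho=0.9$) and a noisy one ($\rho=0.45$), which contribute equally to the input variance. Equation (1) suggests that JEPA should favor the clean one by a factor of $2^{10}$. Evaluating the two-feature solution in Appendix A.1 gives:

| $\kappa$ | $1$ | $10^4$ | $10^6$ | $10^8$ |
|---|---|---|---|---|
| JEPA, clean-to-noisy variance ratio | 1024 | 4.5 | 2.1 | 1.5 |
| JEPA, $\mathrm{cond}(H)$ | 1024 | 9.2 | 13 | 23 |
| MAE, $\mathrm{cond}(H)$ | 3.2 | $1.5\cdot10^3$ | $3.1\cdot10^4$ | $6.7\cdot10^5$ |

On ill-conditioned input, JEPA returns a well-conditioned embedding and nearly loses its preference for the clean feature. The next section explains both effects.

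## 4 Fixed-Point Analysis

**Assumption 4.1.** The coupling $K$ is invertible, and the weights are balanced: $(W^{a+1})^\top W^{a+1}=W^a(W^a)^\top$ for $1\le a\le L$.

Balance holds at the orthogonal initialization of [1] and is conserved whenever the target receives no gradient [1, 4]. By a *fixed point* we mean a balanced stationary point with invertible $\bar W$.

**Proposition 4.2.** Both objectives have fixed points. At every fixed point, $H$ is the unique positive definite solution of the corresponding equation:

$$H_{\rm jepa}=\Sigma\,\#_\theta\,(K^\top H_{\rm jepa}K),\qquad H_{\rm mae}=\Sigma\,\#_\theta\,(K^\top\Sigma K).\tag{2}$$

All proofs are in Appendix A.

### 4.1 Comparing Spectra: JEPA vs. MAE

Define $\eta,\mu\in\mathbb R^d$ by

$$\eta=\frac{s+L\eta^\uparrow}{L+1},\qquad \mu=\frac{s+Ls^\uparrow}{L+1}.\tag{3}$$

The first equation has a unique solution because its right side is a $\theta$-contraction in $\ell_\infty$. Since $s$ is decreasing, it pairs the largest input variance with the smallest embedding variance.

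**Theorem 4.3 (Generic spectrum).** For almost every $K$, and also for almost every symmetric $K$, the following hold for all $\Sigma$ and all $L\ge1$:

$$\|h(H_{\rm jepa})-\eta^\uparrow\|_\infty\le CL,\qquad \|h(H_{\rm mae})-\mu^\uparrow\|_\infty\le C.$$

**Corollary 4.4 (Whitening).** For these $K$,

$$e^{-CL}\kappa^{\frac1{2L+1}}\le\mathrm{cond}(H_{\rm jepa})\le e^{CL}\kappa^{\frac1{L+1}},\qquad c\,\kappa^{\frac{L-1}{L+1}}\le\mathrm{cond}(H_{\rm mae})\le C\kappa^{\frac L{L+1}}.$$

The lower JEPA exponent is attained by geometrically decaying variances. The upper one is approached, as $d\to\infty$, by a single dominant variance.

In the diagonal model, a one-layer JEPA coincides with an infinitely deep MAE [1]. For generic couplings their exponents differ: at most $1/2$ for the former and $1$ for the latter.

### 4.2 Critical Depth Analysis

The error in Theorem 4.3 hides the factor $\rho^{2L}$. We now resolve it, without assuming genericity.

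For a $K$-invariant subspace $U\subseteq\mathbb R^d$, let $I(U)$ be the set of indices at which some vector of $U$ has its first nonzero coordinate. This set has $\dim U$ elements. Define

$$f(U)=\sum_{i\in I(U)}s_i+2L\log\big|\det(K|_U)\big|,\qquad f(\{0\})=0.$$

Let $F$ be the largest convex function on $[0,d]$ such that $F(\dim U)\le f(U)$ for all invariant $U$.

**Theorem 4.5 (Spectrum at large depth).** Suppose the complex eigenvalues of $K$ are distinct. For all $\Sigma$, $L$ and $k$,

$$h_k(H_{\rm jepa})=F(k)-F(k-1)+O(\omega),\qquad \omega=\log(L+1)+\frac{\log\kappa}L.$$

The same estimate holds for the $k$-th smallest of the numbers $\log(\phi_j^*H_{\rm jepa}\phi_j)$, where $\phi_j$ are the unit eigenvectors of $K$.

For diagonal $K$, the function $f$ is additive and the slopes of $F$ recover (1). Generic symmetric couplings behave differently.

**Corollary 4.6 (Critical depth).** Let $K$ be symmetric with eigenvalues $0<|\rho_1|<\dots<|\rho_d|$, where $d\ge2$. Suppose no minor of its eigenvector matrix vanishes, and put $r_i=\log|\rho_i|$. Up to $O(\omega)$, the vector $h(H_{\rm jepa})$ is the nondecreasing least-squares fit (isotonic regression) to $(s_i+2Lr_i)_{i\le d}$. With bars denoting averages, define

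$$L_c=\min_{0<k<d}\frac{\sum_{i\le k}(s_i-\bar s)}{2\sum_{i\le k}(\bar r-r_i)}.$$

Then $c\log\kappa\le L_c\le C\log\kappa$, and

$$\log\mathrm{cond}(H_{\rm jepa})\ \begin{cases}\le C\omega,&L\le L_c,\\ \ge c(L-L_c)-C\omega,&L>L_c.\end{cases}$$

Here the features $\phi_j$ all have comparable input variance $\phi_j^\top\Sigma\phi_j$. At $L=\lfloor L_c\rfloor$ with $\kappa$ large, equation (1) would separate their embedding variances by powers of $\kappa$. In fact they agree up to a power of $\log\kappa$. Exponential suppression of noisy features begins only beyond $L_c$.

### 4.3 Stability

Practical JEPAs replace $\mathrm{SG}(\bar W)$ by a moving-average teacher $\bar T=T^L\cdots T^1$, where $\dot T^a=\tau(W^a-T^a)$. The fixed points are unchanged. Call a fixed point *attracting* if every trajectory starting nearby converges to a nearby stationary point. For a balanced trajectory, the limit then has $H=H_{\rm jepa}$.

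**Theorem 4.7 (Stability).**

(a) For every $\Sigma$, $K$ and $L$, the JEPA fixed points are attracting for all sufficiently small $\tau>0$.

(b) Consider the plain stop-gradient flow with $d=2$, $\det K>0$ and $K_{12}\ne0$. Fix $L$, and suppose that

$$\det K-\theta K_{11}K_{22}\qquad\text{and}\qquad(2+\theta)\det K-\theta K_{11}\operatorname{tr}K$$

are nonzero. For all large $\kappa$, the fixed points are attracting if both numbers are positive, and linearly unstable otherwise.

Both numbers are positive in the example of Section 3.

## 5 Linear Generative Models

**Finite samples.** Let $x_i=\sigma_iz_i$ and $y_i=\sigma_i(\rho_iz_i+\sqrt{1-\rho_i^2}\,\xi_i)$, where $z,\xi$ are independent standard Gaussian vectors and $0<\rho_i<1$. The population covariances are diagonal, but sampling error couples the features.

**Corollary 5.1.** Train on $n\ge d$ independent samples. Almost surely, the population covariance of the fixed-point embedding satisfies Theorem 4.3 and Corollary 4.4, with random constants independent of $\sigma$ and $L$.

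**Random rotations.** Whitening also occurs at bounded $\kappa$ in high dimension. Let $\mathrm{sd}(A)$ be the standard deviation of the log-eigenvalues of $A$.

**Theorem 5.2.** Let $K=K_0O$ with $O$ Haar orthogonal. Suppose $\Sigma$ and $K_0$ are deterministic and, together with their inverses, bounded uniformly in $d$. For fixed $L$, as $d\to\infty$,

$$\mathrm{sd}(H_{\rm jepa})\le\frac{\mathrm{sd}(\Sigma)}{\sqrt{2L+1}}+L\,\mathrm{sd}(K^\top K)+o_{\mathbb P}(1),\qquad \mathrm{sd}(H_{\rm mae})\ge\frac{L-1}{L+1}\mathrm{sd}(\Sigma)-\mathrm{sd}(K^\top K).$$

The terms involving $K^\top K$ vanish when $K$ is a scaled rotation.

## 6 Related Work

**Isotropy in self-supervised learning.** Liu et al. [5] connect asymmetric training to feature decorrelation. Halvagal et al. [6] derive implicit variance regularization for a closed-form predictor. Lin et al. [7] relate embedding isotropy to a flat prediction spectrum, using a frozen teacher and weight decay in whitened coordinates. We know of no earlier law for how depth transforms the input spectrum at a coupled JEPA fixed point.

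**Linear self-distillation.** Beyond [1] and [8], the closest work is that of Ponce et al. [9], who characterize equilibria at $L=1$ for general covariances. At zero weight decay their equation is the $L=1$ case of (2). They state generic stability in their weight-decayed setting; Theorem 4.7(b) shows that stability is conditional in ours. Arbel et al. [10] and Levy et al. [11] study which features are selected beyond the diagonal case, whereas we study the variance that features receive.

**Matrix equations.** The equation $G^{1+1/L}=R^\top GR$ behind (2) is of Bushell's type [12], and uniqueness by contraction is classical [13]. Our contribution is the spectrum of its solution. The envelope $F$ is an analogue of the Harder–Narasimhan polygon of a filtered isocrystal [14], which suggested its form. The conjugation argument for Theorem 5.2 is borrowed from the theory of R-diagonal operators [15].

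## 7 Limitations

Our results describe balanced full-rank fixed points of square linear networks. We do not prove global convergence, and training may lose rank or fail to converge. The teacher rate required in Theorem 4.7(a) depends on the data.

The constants in Section 4 can be large in high dimension, or when $K$ is close to a more degenerate coupling. In particular, Corollary 5.1 fixes the sample while $\kappa$ grows. Sending $n\to\infty$ first restores (1).

## 8 Discussion and Future Work

Depth has two competing effects in a linear JEPA. It averages away the input variances, and it amplifies differences between regression coefficients. A diagonal model shows only the second. For generic symmetric couplings the first dominates up to depth $L_c$, so the conditioning of the input determines how strongly noise is avoided. It remains open whether whitening persists along trajectories that do not converge, and whether it occurs with nonlinear encoders.

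## A Proofs

### A.1 Proof of Proposition 4.2

We work with complex Hermitian positive definite matrices and the Thompson metric

$$d_T(A,B)=\min\{t:e^{-t}A\preceq B\preceq e^tA\}.$$

It is complete, invariant under congruence, and dominates $\|h(A)-h(B)\|_\infty$. The geometric mean commutes with congruence, is monotone in both arguments, and satisfies $(aA)\#_\theta(bB)=a^{1-\theta}b^\theta(A\#_\theta B)$ [16]. Hence

$$d_T(A\#_\theta B,A'\#_\theta B')\le(1-\theta)d_T(A,A')+\theta\,d_T(B,B').\tag{4}$$

**Lemma A.1.** For any $A\succ0$ and invertible $K$, the map $\Phi(X)=A\#_\theta(K^*XK)$ has a unique fixed point $H(A,K)$. Moreover:

(i) $d_T(X,H(A,K))\le(L+1)\,d_T(X,\Phi(X))$.

(ii) $d_T(H(A,K),H(A',K))\le d_T(A,A')$.

(iii) $M^*H(A,K)M=H(M^*AM,M^{-1}KM)$ for invertible $M$.

(iv) $\det H(A,K)=|\det K|^{2L}\det A$.

*Proof.* By (4), $\Phi$ is a $\theta$-contraction, which gives existence, uniqueness and (i). Applying (4) to two fixed-point equations gives (ii). Congruence gives (iii), and taking determinants gives (iv). ∎

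For invertible $\bar W$, JEPA stationarity is equivalent to $V\bar W=\bar WR$, and MAE stationarity to $V\bar W=R$. Balance and polar decomposition give $W^a=O_aPO_{a-1}^\top$, with $P\succ0$, orthogonal $O_a$ and $O_0=I$. Thus $G=\bar W^\top\bar W=P^{2L}$ and $(V\bar W)^\top V\bar W=G^{1/\theta}$. It follows that

$$G=(R^\top GR)^\theta\ \ \text{(JEPA)},\qquad G=(R^\top R)^\theta\ \ \text{(MAE)}.$$

Substituting $R=SKS^{-1}$ and $H=SGS$ yields (2). Conversely, a solution $G$, which is real by uniqueness, gives a fixed point with $W^a=P=G^{1/(2L)}$. Take $V=P^LRP^{-L}$ for JEPA and $V=RP^{-L}$ for MAE. ∎

**Two features.** Scale so that $\det\Sigma=|\det K|=1$. For $2\times2$ matrices of determinant one, simultaneous diagonalization gives

$$A\#_\theta B=\frac{\sinh((1-\theta)D)A+\sinh(\theta D)B}{\sinh D},\qquad\cosh D=\tfrac12\operatorname{tr}(A^{-1}B).$$

This evaluates $H_{\rm mae}$. For JEPA it gives the linear equation

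$$\sinh((L+1)\delta)H-\sinh(L\delta)K^\top HK=\sinh(\delta)\Sigma,$$

where $\delta$ is chosen so that $H\succ0$ and $\det H=1$. The last three columns of the table have $\delta\approx0.889,\ 1.211,\ 1.578$.

### A.2 Proofs of Theorem 4.3 and Corollary 4.4

Put $\gamma(M)=2\log\max(\|M\|_F,\|M^{-1}\|_F)$. Congruence by $M$ changes each log-eigenvalue by at most $\gamma(M)$. For a vector $a$, write $e^a=\mathrm{diag}(e^{a_i})$.

**Lemma A.2.** Let $M$ be invertible. If $M$ is lower triangular and $a$ is nonincreasing, or $M$ is upper triangular and $a$ is nondecreasing, then $d_T(M^*e^aM,e^a)\le\gamma(M)$.

*Proof.* The entries of $e^{a/2}M^{\pm1}e^{-a/2}$ are no larger in modulus than those of $M^{\pm1}$. ∎

Combining this with Lemma A.1(ii) and (iii), every invertible lower triangular $M$ satisfies

$$d_T\big(M^*H(\Sigma,K)M,\ H(\Sigma,M^{-1}KM)\big)\le\gamma(M).\tag{5}$$

**Lemma A.3.** Almost every real $K$, and almost every real symmetric $K$, has the following property. For each permutation matrix $\Pi$, there are invertible complex matrices $M$ (lower triangular) and $T$ (upper triangular) with $K=M\Pi TM^{-1}$.

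*Proof.* There are finitely many $\Pi$, so fix one. Restrict $M$ to have unit diagonal. Then $(M,T)\mapsto M\Pi TM^{-1}$ is a polynomial map between spaces of dimension $d^2$.

We compute its differential at $(I,D)$, where $D=\mathrm{diag}(2^i)$. Take a tangent vector $(m,Db)$, with $m$ strictly lower triangular and $b$ upper triangular. It lies in the kernel exactly when

$$m=D^{-1}\Pi^{-1}m\Pi D+b.$$

Conjugation by $D$ here multiplies each strictly lower entry by at most $1/2$. Hence $\|m\|_F\le\frac12\|m\|_F$, and $m=b=0$.

The differential is invertible, so the image is Zariski dense. By Chevalley's theorem the image is constructible, so it contains $\{q\ne0\}$ for some nonzero polynomial $q$. The real zeros of $q$ form a null set.

For the symmetric case, note that real matrices with distinct real eigenvalues form an open set. One of them, $g^{-1}\Lambda g$ with $g$ real and $\Lambda$ diagonal, therefore has $q\ne0$. Factor $g=OB$ with $O$ orthogonal and $B$ lower triangular. The polynomial $K\mapsto q(B^{-1}KB)$ is nonzero at $O^\top\Lambda O$, and hence at almost every symmetric $K$. A factorization of $B^{-1}KB$ gives one of $K$, with $M$ replaced by $BM$. ∎

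*Proof of Theorem 4.3.* Fix one factorization for each $\Pi$. Choose $\Pi$ so that $\Pi^\top e^\eta\Pi=e^{\eta^\uparrow}$. By Lemma A.2, $(\Pi T)^*e^\eta(\Pi T)$ is within $\gamma(T)$ of $e^{\eta^\uparrow}$. By (3), $\Sigma\#_\theta e^{\eta^\uparrow}=e^\eta$. Therefore (4) and Lemma A.1(i) give

$$d_T(e^\eta,H(\Sigma,\Pi T))\le(L+1)\theta\gamma(T)=L\gamma(T).$$

By (5), $\|h(H_{\rm jepa})-\eta^\uparrow\|_\infty\le2\gamma(M)+L\gamma(T)$. Maximizing over $\Pi$ gives a constant depending only on $K$.

For MAE, let $\Pi$ reverse the coordinates and put $\Sigma'=M^*\Sigma M$. Then

$$M^*H_{\rm mae}M=\Sigma'\#_\theta\big((\Pi T)^*\Sigma'\Pi T\big).$$

By Lemma A.2 and (4), this is within $\gamma(M)+\gamma(T)$ of $e^s\#_\theta e^{s^\uparrow}=e^\mu$. ∎

*Proof of Corollary 4.4.* Write $\operatorname{osc}v=\max v-\min v$. If $u$ is nonincreasing and $v$ is nondecreasing, then

$$|\operatorname{osc}u-\operatorname{osc}v|\le\operatorname{osc}(u+v)\le\max(\operatorname{osc}u,\operatorname{osc}v).$$

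Applied to $\mu$, this gives the MAE bounds. Applied to $\eta$, it gives

$$(1-\theta)\log\kappa-\theta\operatorname{osc}\eta\le\operatorname{osc}\eta\le\max\{(1-\theta)\log\kappa,\ \theta\operatorname{osc}\eta\},$$

which are the JEPA bounds.

If $s$ is an arithmetic progression, then $\eta=\bar s+(s-\bar s)/(2L+1)$ solves (3). If $s=(\log\kappa,0,\dots,0)$, the solution is

$$\eta=\frac{(1-\theta)\log\kappa}{1-\theta^d}\,(1,\theta^{d-1},\theta^{d-2},\dots,\theta).$$

Its oscillation tends to $\log\kappa/(L+1)$ as $d\to\infty$. ∎

### A.3 Proofs of Theorem 4.5 and Corollary 4.6

Write $H=H_{\rm jepa}$ and $H[z]=z^*Hz$. Let $v(U)$ be the log-determinant of this form on $U$ in an orthonormal basis. Since $K$ has finitely many invariant subspaces, all constants can be taken uniform in $U$.

**Lemma A.4.** Every invariant $U$ satisfies $v(U)\le f(U)+C$. Suppose in addition that, for some $\alpha>0$,

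$$H[u]\le\alpha\|u\|^2\quad(u\in U),\qquad H[z]\ge L^2\alpha\operatorname{dist}(z,U)^2\quad(z\in\mathbb R^d).\tag{6}$$

Then $v(U)\ge f(U)-C$.

*Proof.* Let $J=I(U)$ and $E=\mathrm{span}(e_i:i\in J)$. An echelon basis of $U$ gives a lower triangular $M$ with unit diagonal and $ME=U$. Put $\tilde K=M^{-1}KM$ and $\tilde H=H(\Sigma,\tilde K)$. Then $E$ is $\tilde K$-invariant. By (5), $v(U)=\log\det\tilde H_{JJ}+O(1)$.

*Upper bound.* For any $A,B\succ0$ we can write $A\#_tB=Z^*e^{ta}Z$. By Cauchy–Binet, $\det(A\#_tB)_{JJ}$ is a nonnegative combination of exponentials in $t$, so it is log-convex. Thus

$$\det\tilde H_{JJ}\le(\det\Sigma_{JJ})^{1-\theta}\big((\det\tilde K_{JJ})^2\det\tilde H_{JJ}\big)^\theta.$$

This rearranges to $\log\det\tilde H_{JJ}\le f(U)$.

*Lower bound.* Let $K'$ be the block diagonal part of $\tilde K$ for $E\oplus E^\perp$. Then $\tilde K=(I+N)K'$, where $N$ maps into $E$ and vanishes on $E$. By (5), condition (6) holds for $\tilde H$ and $E$ up to constant factors. Hence

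$$\tilde H[Nz]\le C\alpha\operatorname{dist}(z,E)^2\le CL^{-2}\tilde H[z].$$

Since $(I+N)^{-1}=I-N$, it follows that $d_T(\tilde K^\top\tilde H\tilde K,\,K'^\top\tilde HK')\le C/L$. Now (4) and Lemma A.1(i) give $d_T(\tilde H,H(\Sigma,K'))\le C$.

By uniqueness, $H(\Sigma,K')$ is block diagonal. By Lemma A.1(iv), its $J$ block has log-determinant $f(U)$. ∎

*Proof of Theorem 4.5.* Let $\Gamma(k)=h_1+\dots+h_k$, interpolated linearly. This function is convex. Eigenvalue interlacing gives $\Gamma(\dim U)\le v(U)$, so Lemma A.4 gives $\Gamma\le F+C$. We prove $\Gamma\ge F-C\omega$ in three steps.

*Step 1: $H$ is nearly diagonal in the eigenbasis of $K$.* Equation (2) gives $\|H\|\le\sigma_1^{2(1-\theta)}(\|K\|^2\|H\|)^\theta$. Therefore $\|G\|\le\kappa\|K\|^{2L}$. Since $H^{-1}K^\top HK=S^{-1}G^{1/L}S$, we obtain

$$H[Kz]\le\|K\|^2\kappa^{1/L}H[z].$$

Each spectral projection of $K$ is a fixed polynomial in $K$ of degree less than $d$. It therefore increases $H[\cdot]$ by a factor of at most $e^{C_1\omega}$. Put $a_j=\log H[\phi_j]$, numbered in increasing order. For $z=\sum z_j\phi_j$, after enlarging $C_1$,

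$$e^{-C_1\omega}\sum_j|z_j|^2e^{a_j}\le H[z]\le d\sum_j|z_j|^2e^{a_j}.\tag{7}$$

In particular $h_j=a_j+O(\omega)$, so the second assertion of the theorem follows from the first.

*Step 2: large gaps touch the envelope.* Call $k$ a break if $k\in\{0,d\}$ or $a_{k+1}-a_k\ge C_2\omega$.

Conjugate eigenvectors have equal $a_j$. So at an interior break, $\mathrm{span}(\phi_1,\dots,\phi_k)$ is the complexification of a real invariant subspace $U$. By (7), $v(U)=\Gamma(k)+O(\omega)$.

Since $e^\omega\ge L+1\ge2$, inequality (7) also gives (6) with $\alpha=Ce^{a_k}$, once $C_2$ is large enough. Lemma A.4 then yields

$$\Gamma(k)\ge f(U)-C\omega\ge F(k)-C\omega.$$

This also holds at $k=0$, and at $k=d$ by Lemma A.1(iv).

*Step 3: interpolation.* Between consecutive breaks, the slopes of $\Gamma$ vary by $O(\omega)$. So $\Gamma$ lies within $O(\omega)$ of its chord there, while the convex function $F$ lies below its own chord. Hence $\Gamma\ge F-C\omega$ everywhere. Taking differences proves the theorem. ∎

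*Proof of Corollary 4.6.* Nonvanishing minors give $I(U)=\{1,\dots,k\}$ for every invariant $U$ of dimension $k$. The least value of $f$ in that dimension is thus $\sum_{i\le k}(s_i+2Lr_i)$. The slopes of the greatest convex minorant of partial sums form the isotonic regression [17].

The minorant is linear exactly when

$$\sum_{i\le k}(s_i-\bar s)\ge2L\sum_{i\le k}(\bar r-r_i)\quad\text{for all }k,$$

that is, when $L\le L_c$. Otherwise it falls at least $c(L-L_c)$ below its chord, so its extreme slopes differ by at least $c(L-L_c)/d$.

Finally, $\sum_{i\le k}(s_i-\bar s)=d^{-1}\sum_{i\le k<j}(s_i-s_j)$ lies between $d^{-1}\log\kappa$ and $d\log\kappa$. This gives the order of $L_c$. ∎

### A.4 Proof of Theorem 4.7

We use two standard facts.

- Suppose the equilibria of a smooth vector field form a manifold near a point, and all transverse eigenvalues there have negative real part. Then the point is attracting [18].
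- Suppose $A\to A_0$, whose leading block principal minors are nonzero. Multiply the block columns of $A$ by positive scales $t_i$ with $t_{i+1}/t_i\to0$. The resulting eigenvalues are $t_i(\lambda+o(1))$, where $\lambda$ ranges over the eigenvalues of the $i$-th pivot block in Gaussian elimination of $A_0$ [19].

**Linearization.** After orthogonal changes of basis, a fixed point has

$$W^a=P=\mathrm{diag}(p_i),\qquad V=QP,\qquad R=P^{-L}QP^{L+1},$$

with $Q$ orthogonal. In this basis $\Sigma$ need not be diagonal.

Write the residual as $V\bar W-\bar TR=QXP^{L+1}$, and put $Z=XP^{L+1}\Sigma$. Let $k^{(\ell)}_{ij}=\sum_{a=1}^\ell p_i^{2(\ell-a)}p_j^{2(a-1)}$, and let $\circ$ denote the entrywise product. To first order,

$$\tfrac d{dt}(V\bar W)=-Q(k^{(L+1)}\circ Z),\qquad\tfrac d{dt}\bar W=-P(k^{(L)}\circ Z).$$

Define $B=P^{L+1}\Sigma P^{L+1}$ and

$$n_{ij}=\frac{k_{ij}^{(L+1)}}{p_j^{2L+2}},\qquad m_{ij}=\frac{p_ip_jk^{(L)}_{ij}}{k^{(L+1)}_{ij}}=\frac{\sinh(L\xi_{ij})}{\sinh((L+1)\xi_{ij})}\in(0,\theta],$$

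where $\xi_{ij}=\log(p_i/p_j)$ and $m_{ij}=\theta$ if $\xi_{ij}=0$. Set

$$\mathcal MX=n\circ(XB),\qquad\mathcal CY=Q^\top(m\circ Y)Q.$$

The operator $\mathcal M$ is a product of two positive definite operators, so its eigenvalues are positive. Also $\|\mathcal CY\|_F\le\theta\|Y\|_F$.

**Part (a).** With $J=Q^\top(\bar W-\bar T)RP^{-L-1}$, the linearized equations are

$$\dot X=-\mathcal MX-\tau J,\qquad\dot J=-\mathcal{CM}X-\tau J.$$

The remaining transverse coordinates are $W^a-T^a$ for $2\le a\le L$. They do not enter these equations and contribute the eigenvalue $-\tau$. As $\tau\to0$, the eigenvalues of the displayed system are asymptotic to those of $-\mathcal M$ and $-\tau(I-\mathcal C)$. All have negative real part.

**Part (b).** Now $\bar T=\bar W$, so $\dot X=-Y+\mathcal CY$ with $Y=\mathcal MX$. Multiplying $K$ by a positive scalar only rescales time, so assume $\det K=1$. We may take $P=\mathrm{diag}(1/p,p)$ with $p\ge1$, and $Q$ a rotation by $\psi\in[0,\pi]$. Then

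$$R=\begin{pmatrix}p^{-1}\cos\psi&-p^{2L+1}\sin\psi\\p^{-2L-1}\sin\psi&p\cos\psi\end{pmatrix}.$$

Put $t=\operatorname{tr}K$. Since $\|R\|_F\sim|K_{12}|\sqrt\kappa$ and $\operatorname{tr}R=t$, as $\kappa\to\infty$ we have

$$p\to\infty,\qquad p\cos\psi\to t,\qquad p^{2L+1}\sim|K_{12}|\sqrt\kappa.$$

The top principal axis $e=(\cos\varphi,\sin\varphi)$ of $\Sigma$ satisfies $Re=K_{11}e+o(1)$. The first row of this relation gives $p^{2L+1}\tan\varphi\to-K_{11}$.

Put $b_1=B_{11}$, $b_2=\det B/b_1$ and $\zeta=B_{12}/(pb_1)$. From $\Sigma=\sigma_2^2(I+(\kappa-1)ee^\top)$ we get

$$\zeta\to-K_{11},\qquad b_2/b_1\sim K_{12}^2p^2.$$

Directly from the definitions,

$$n_{21}\sim p^{4L+2},\quad n_{11}=(L+1)p^2,\quad n_{12}\sim p^{-2},\quad n_{22}=(L+1)p^{-2},\quad m_{12}\sim p^{-2}.$$

Use the coordinates

$$u=(X_{21}/p+\zeta X_{22},\ X_{11}+\zeta pX_{12},\ pX_{12},\ X_{22}),\qquad w=(Y_{21}/p,\ Y_{11},\ pY_{12},\ Y_{22}).$$

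Then $w=(I+o(1))\,\mathrm{diag}(n_{21}b_1,\,n_{11}b_1,\,n_{12}b_2,\,n_{22}b_2)\,u$. These entries form three separated scales, and the ratio of the last two tends to $L+1$. Expanding $\dot X=-Y+\mathcal CY$ gives $\dot u=-(A_0+o(1))w$, where

$$A_0=\begin{pmatrix}1&-\theta\zeta&0&\zeta\\ \zeta&1+\theta\zeta t&\zeta&-\theta-\theta\zeta t\\ 1&\theta t&1&-\theta t\\ 0&-\theta&0&1\end{pmatrix},\qquad\zeta=-K_{11},\qquad\det A_0=1-\theta^2.$$

The first two pivots are $1$ and $\Delta=1+\theta\zeta(t+\zeta)=1-\theta K_{11}K_{22}$. The remaining $2\times2$ block has diagonal entries $1/\Delta$ and $(1-\theta)(1+\theta+\theta\zeta t)/\Delta$. After multiplication by $\mathrm{diag}(1,L+1)$, its trace and determinant are

$$\frac{2+\theta-\theta K_{11}t}\Delta\qquad\text{and}\qquad\frac{1+\theta}\Delta.$$

If $\Delta$ and this trace are positive, all transverse modes decay. If either is negative, some mode grows. ∎

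### A.5 Proofs of Corollary 5.1 and Theorem 5.2

*Proof of Corollary 5.1.* The empirical regression matrix is $S\hat KS^{-1}$, where $\hat K$ is computed from the standardized sample and does not depend on $\sigma$. The derivation of (2) used only the form of $R$ and the invertibility of the input covariance, so (2) holds with $\hat K$. Conditionally on the inputs, $\hat K$ is a nondegenerate Gaussian matrix. It therefore satisfies Lemma A.3 almost surely. ∎

*Proof of Theorem 5.2.* Scale so that $\det\Sigma=|\det K|=1$. Both matrices $H$ then have determinant one. The function

$$\delta(A,B)=d^{-1/2}\|\log(A^{-1/2}BA^{-1/2})\|_F$$

is a congruence-invariant metric with constant-speed geodesics $A\#_tB$ [16]. If $\det A=1$, then $\mathrm{sd}(A)=\delta(I,A)$. The triangle inequality therefore gives

$$|\mathrm{sd}(K^\top AK)-\mathrm{sd}(A)|\le k:=\mathrm{sd}(K^\top K).$$

For MAE, put $B=K^\top\Sigma K$. Then

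$$\mathrm{sd}(H_{\rm mae})\ge\mathrm{sd}(B)-(1-\theta)\big(\mathrm{sd}(\Sigma)+\mathrm{sd}(B)\big)\ge(2\theta-1)\,\mathrm{sd}(\Sigma)-k.$$

For JEPA, put $B=K^\top H_{\rm jepa}K$ and $v=\mathrm{sd}(H_{\rm jepa})$. Ando–Hiai log-majorization [20] implies $\|\log(\Sigma\#_\theta B)\|_F\le\|(1-\theta)\log\Sigma+\theta\log B\|_F$. Hence

$$v^2\le(1-\theta)^2\mathrm{sd}(\Sigma)^2+\theta^2(v+k)^2+|\chi|,\qquad\chi=d^{-1}\operatorname{tr}(\log\Sigma\log B).\tag{8}$$

We claim that $\chi\to0$ in probability. The iterates $\Phi^m(I)$ converge to $H_{\rm jepa}$ uniformly in $d$, with spectra in a fixed compact subset of $(0,\infty)$. By induction on $m$ and polynomial approximation, $\log B$ can be approximated in norm, uniformly in $d$, by polynomials in the matrices

$$O^{-j}AO^j,\qquad j\ge1,\quad A\in\{\Sigma,K_0,K_0^\top\}.$$

Any subsequence has a further subsequence along which the joint moments of $\Sigma,\log\Sigma,K_0,K_0^\top$ converge. Along it, $O$ converges in probability to a Haar unitary $u$ that is free from their limiting algebra $\mathcal A$ [21]. The algebras $u^{-j}\mathcal Au^j$, $j\ge0$, are then free. So the normalized trace of $\log\Sigma$ times any approximating polynomial factorizes in the limit. Since $\operatorname{tr}\log\Sigma=0$, the claim follows.

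Finally, suppose $v=Lk+w$ with $w>0$. Then $\theta(v+k)=Lk+\theta w$, so $v^2-\theta^2(v+k)^2\ge(1-\theta^2)w^2$. Inequality (8) gives

$$w^2\le\frac{\mathrm{sd}(\Sigma)^2}{2L+1}+o_{\mathbb P}(1).\qquad∎$$
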